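# Robust Local Differential Privacy for Tables: The Price of Robustness and Sphere Packing

Claude

*Autonomous unpublished manuscript*

**Abstract:** A single data holder releases a table of $m$ i.i.d. records $(S,U)$, drawn from a distribution with full support on fixed finite alphabets. Robust local differential privacy (RLDP) requires all values of the sensitive column to be $\varepsilon$-indistinguishable under every distribution in an uncertainty set. We determine how much mutual information this costs, compared with the optimal mechanism for a known distribution. Let $d=|\mathcal S|(|\mathcal U|-1)$ and $L=\log(1/\varepsilon)$. For all $m$, all $\varepsilon\le1$ and every uncertainty ball of radius $r$, the total loss is $\frac d2\log(1+K)+O(1)$, where $K=\min\{m,L/\log(e+L/(mr^2))\}$. For $1\ll L\ll mr^2$ the loss is $\frac d2\log(eL/\pi)+h_d+o(1)$, and this is attained by a mechanism that knows nothing about the distribution. The constant $h_d$ is the value of an extremal problem related to sphere packing. For $d=8$ and $d=24$, asymptotically optimal mechanisms come from the $E_8$ and Leech lattices. If each sensitive entry only needs to be protected individually, at a fixed $\varepsilon>0$, the total loss is bounded in $m$, whereas record-by-record release loses $\Theta(m)$.

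**Keywords:** local differential privacy; robustness; mutual information; lattices; sphere packing

## 1. Introduction

Suppose that a record $X=(S,U)$ consists of a secret $S$ and a non-sensitive part $U$. Its holder wants to publish an informative output $Y$ subject to

$$\mathbb P(Y=y\mid S=s)\le e^\varepsilon\,\mathbb P(Y=y\mid S=s')\qquad\text{for all }y,s,s'. \tag{1}$$

Whether (1) holds depends on the distribution of $U$ given $S$, which is rarely known. Lopuhaä-Zwakenberg and Goseling [1] therefore require (1) for every distribution in an uncertainty set, such as a Rényi ball estimated from public data. They call this robust local differential privacy (RLDP), and they measure utility by $I(X;Y)$. Their experiments suggest that robustness is cheap. They ask for analytical bounds on the distance to the optimum, and point out that they have no results on optimal robust mechanisms.

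We determine the optimal robust utility for the release of a table of $m$ i.i.d. records. Tables are a motivating application in [1], where each record is randomized separately. We allow the holder to process the table jointly, and this changes the order of the loss.

We call the difference between the optimal non-robust utility and the optimal robust utility the *price of robustness*. Throughout, the alphabets are fixed, the data distribution has full support, and constants may depend on that distribution. We write $d=|\mathcal S|(|\mathcal U|-1)$ and $L=\log(1/\varepsilon)$. Our contributions are the following.

1. When the whole sensitive column is the secret, we find the price up to an additive constant, uniformly in $m$, in $\varepsilon\in[0,1]$ and in the radius $r$ of the uncertainty set (Theorem 1). It is at most $\frac d2\log(1+L)+O(1)$ for the entire table.
2. For $1\ll L\ll mr^2$ we find the price up to $o(1)$ (Theorem 2). To this accuracy it depends on neither the distribution nor $r$.
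3. We introduce *lattice response*, which attains this value. It uses no public data and is private under every distribution.
4. We express the constant term as an extremal problem in Fourier analysis. The sphere packing theorems evaluate it for $d=8$ and $d=24$, and a recent computer-assisted preprint does so for $d=2$ (Proposition 1).
5. When each secret is protected individually at a fixed $\varepsilon>0$, robustness against all distributions costs $O(1)$ nats in total. Every record-by-record robust mechanism loses $\Theta(m)$ (Theorem 3).

The mechanisms require one party to hold the table, for example an agency or a user with many records. The bounds carry no information about the case $m=1$.

Section 2 reviews earlier work and Section 3 sets up the model. Sections 4–6 present the three theorems, and Section 7 concludes. The longer proofs are in Appendix A.

## 2. Related Work

### 2.1. Robustness

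RLDP belongs to the Pufferfish framework [2]. Optimal single-record mechanisms are known for ordinary local differential privacy (LDP) [3], and for constraint (1) with a known distribution [4]. The robust mechanisms of [1] are optimal over a polyhedral subclass or, when nothing is known about the distribution, for large $\varepsilon$. Diaz et al. [5] bound the effect of an estimated distribution on several leakage measures. Grosse et al. [6] design robust mechanisms for pointwise maximal leakage. To our knowledge, matching bounds on the price of robustness for tables have not been given before.

### 2.2. Perfect Privacy and Randomness Extraction

For a known distribution, a randomized conditional quantile of $U$ given $S$ is independent of $S$ and has utility $H(U|S)$. This functional representation is a standard tool in perfect privacy [7,8].

For an unknown i.i.d. source, Elias [9] extracts exactly uniform bits from the rank of a sequence in its type class. Seroussi and Weinberger [10] show that optimal exact extraction loses $\frac12\log m$ per unknown parameter, up to a constant. Our Lemma 1 is Elias's construction, and the case $\varepsilon=0$ of Theorem 1 is the privacy counterpart of their result. Our contribution concerns $\varepsilon>0$, where most of the information in the type can be released too.

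### 2.3. Lattices and Spectral Gaps

A Gaussian vector reduced modulo a fine lattice is nearly uniform [11]. Ling, Luzzi and Bloch [12] use this to extract secret keys from Gaussian sources of known variance. Lattice response adapts their idea to counts with an arbitrary unknown distribution.

Point configurations whose spectrum vanishes in a punctured ball are called stealthy, and their relation to the duals of dense lattice packings is well known [13]. Cohen, Cohn and Viazovska [14] treat the extremal configurations in dimensions 8 and 24. Proposition 1 is an entropy version of the linear programming argument used in this area, which goes back to Cohn and Elkies [15]. The new step is to show that this geometry governs all RLDP mechanisms.

## 3. Model and Preliminaries

Let $\mathcal S$ and $\mathcal U$ have sizes $a_1,a_2\ge2$, so that $d=a_1(a_2-1)$. Logarithms are natural. Utility is evaluated at a distribution $P$ on $\mathcal S\times\mathcal U$ with full support, which may be the true distribution or an estimate. The table $\mathbf X=(\mathbf S,\mathbf U)$ consists of $m$ independent records with law $P$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $P$ and may change from line to line.

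A *kernel* is a conditional distribution $R=(R_{u|s})$. We write $\mathbb P_R(\cdot\mid\mathbf s)$ for probabilities when the $U_i$ are drawn independently from $R_{\cdot|s_i}$. An uncertainty set affects privacy only through its kernels, so we treat it as a set $\mathcal F$ of kernels. We also write $P$ for the kernel of $P$.

**Definition 1.** *A mechanism $\mathbf X\mapsto Y$ satisfies $(\varepsilon,\mathcal F)$-RLDP if*

$$\mathbb P_R(Y\in E\mid\mathbf s)\le e^\varepsilon\,\mathbb P_R(Y\in E\mid\mathbf s') \tag{2}$$

*for all events $E$, all $R\in\mathcal F$ and all $\mathbf s,\mathbf s'\in\mathcal S^m$. It satisfies per-record $(\varepsilon,\mathcal F)$-RLDP if (2) holds whenever $\mathbf s$ and $\mathbf s'$ differ in one position.*

For $m=1$ both notions are that of [1]. We allow continuous outputs. Quantization preserves privacy and approximates mutual information arbitrarily well, so in converse proofs we may assume that the output is finite.

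For $0<r\le1$, let

$$\mathcal F_r=\{R:\ |R_{u|s}-P_{u|s}|\le r\text{ for all }s,u\}.$$

Thus $\mathcal F_1$ contains every kernel. The kernels of a Rényi ball $\{P':D_\alpha(P\|P')\le B\}$ with $0<B\le1$ form a set between $\mathcal F_{c\sqrt B}$ and $\mathcal F_{\min\{1,C\sqrt B\}}$, where the constants also depend on $\alpha\in(0,\infty)$. The first inclusion follows from a Taylor expansion and the second from Pinsker's inequality for Rényi divergences [16]. Our results therefore cover the confidence sets of [1], for which $n$ public samples give $r^2\asymp1/n$.

Let $I^*(m,\varepsilon,\mathcal F)$ be the supremum of $I(\mathbf X;Y)$ over $(\varepsilon,\mathcal F)$-RLDP mechanisms.

**Problem 1.** *Determine the price of robustness*

$$\Pi(m,\varepsilon,r)=I^*(m,\varepsilon,\{P\})-I^*(m,\varepsilon,\mathcal F_r).$$

Fix $u_0\in\mathcal U$. Let $T\in\mathbb Z^d$ list the number of occurrences in the table of each pair $(s,u)$ with $u\ne u_0$. The records with secret $s$ form *group* $s$, of size $n_s$. The first lemma reduces Problem 1 to a question about $T$.

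**Lemma 1.** *For every mechanism with output $Z$, there is one with output $Y=(V,Z')$ such that $H(\mathbf U|\mathbf S,Y)=H(T|\mathbf S,Z)$. Under every $\mathbb P_R(\cdot\mid\mathbf s)$, the variable $V$ is uniform on $[0,1)$ and independent of $Z'$, and $Z'$ has the law of $Z$. Consequently,*

$$\Big|\Pi(m,\varepsilon,r)-\inf_Z H(T|\mathbf S,Z)\Big|\le\varepsilon, \tag{3}$$

*where the infimum is over $(\varepsilon,\mathcal F_r)$-RLDP mechanisms.*

**Proof.** The *randomized quantile* of a discrete variable is obtained by splitting $[0,1)$ into intervals whose lengths are the probabilities of its values, and drawing a uniform point from the interval of the observed value.

Given $(\mathbf S,T)$, the column $\mathbf U$ is uniform on a finite set, whatever the kernel. Let $V$ be its randomized quantile under this conditional law. Let $Z'$ be the output of the given mechanism on $(\mathbf S,\mathbf U')$, where $\mathbf U'$ is a fresh uniform element of the same set. Then $V$ is independent of $(\mathbf S,T,Z')$, and $(\mathbf S,T,V)$ determines $\mathbf U$. This proves the first part.

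Every mechanism satisfies

$$I(\mathbf X;Y)=I(\mathbf S;Y)+mH(U|S)-H(\mathbf U|\mathbf S,Y) \tag{4}$$

and $H(\mathbf U|\mathbf S,Y)\ge H(T|\mathbf S,Y)$. Privacy gives $0\le I(\mathbf S;Y)\le\varepsilon$. For $\mathcal F=\{P\}$, the randomized quantile of $\mathbf U$ given $\mathbf S$ is private and makes the last term of (4) zero. Now (3) follows. □

**Remark 1.** The output can also be made to contain a readable table. Take any single-record mechanism whose output is independent of $S$ under $P$, with output law $q$. Apply it to each record to obtain $\hat{\mathbf Y}$. The average divergence of the law of $\hat{\mathbf Y}$ given $(\mathbf S,T)$ from $q^{\otimes m}$ is $I(\hat{\mathbf Y};T|\mathbf S)\le d\log(m+1)$. By Marton's transportation inequality [17], changing at most $\sqrt{md\log(m+1)/2}$ entries on average gives a table $\tilde{\mathbf Y}$ with law $q^{\otimes m}$ given $(\mathbf S,T)$. In Lemma 1, we may then replace $V$ by $\tilde{\mathbf Y}$ together with the randomized quantile of $\mathbf U$ given $(\mathbf S,T,\tilde{\mathbf Y})$. Neither privacy nor utility changes.

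The second lemma shows that hiding the whole sensitive column forces a mechanism to hide the kernel as well.

**Lemma 2.** *An $(\varepsilon,\mathcal F_r)$-RLDP mechanism satisfies $\mathbb P_R(Y\in E\mid\mathbf s)\le e^{3\varepsilon}\mathbb P_{R'}(Y\in E\mid\mathbf s)$ for all $R,R'\in\mathcal F_r$, all $\mathbf s$ and all $E$.*

**Proof.** Let $\mathbf s_1,\mathbf s_2$ be the constant columns with values $s_1\ne s_2$. Let $R''\in\mathcal F_r$ agree with $R$ in row $s_1$ and with $R'$ in the other rows. Consider the output laws of the pairs

$$(R,\mathbf s),\quad(R,\mathbf s_1),\quad(R'',\mathbf s_1),\quad(R'',\mathbf s_2),\quad(R',\mathbf s_2),\quad(R',\mathbf s).$$

The second and third are equal, as are the fourth and fifth. Each of the other three steps costs at most a factor $e^\varepsilon$. □

## 4. The Price of Robustness

Our first theorem covers all table sizes, all radii and all $\varepsilon\le 1$.

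**Theorem 1.** *Let $P$ have full support. For $m\ge1$, $\varepsilon\in(0,1]$ and $r\in(0,1]$, put $L=\log(1/\varepsilon)$ and*

$$K=\min\left\{m,\ \frac{L}{\log\big(e+L/(mr^2)\big)}\right\}.$$

*For $\varepsilon=0$, put $K=m$. Then*

$$\Big|\Pi(m,\varepsilon,r)-\frac d2\log(1+K)\Big|\le C,$$

*where $C$ depends only on $P$.*

The lower bound, proved in Appendix A.2, rests on analytic continuation. By Lemma 2, the moment generating function of $T$ near the origin barely changes when we condition on an output. This forces the posterior characteristic function to be small over a large range of frequencies, which rules out heavy atoms.

The upper bound is proved in Appendix A.5. It releases the counts modulo a lattice. When $r$ is small, we correct this release so that every posterior has exactly the same moments as the prior up to a degree of order $K$.

**Example 1.** For a confidence set built from $n$ public samples, the theorem holds with $K=\min\{m,L/\log(e+nL/m)\}$. If $m\to\infty$ and $\varepsilon\to0$, the price stays bounded exactly when $n\ge m\,\varepsilon^{-c}$ eventually, for some $c>0$. With no public data and $\varepsilon=1/m$, the price is $\frac d2\log\log m+O(1)$. At $\varepsilon=0$ it is $\frac d2\log m+O(1)$, however many samples are available.

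## 5. An Asymptotically Optimal Mechanism: Lattice Response

### 5.1. The Constant Term

For a full-rank lattice $\Lambda\subset\mathbb R^d$, let $\Lambda^*$ be its dual and $\operatorname{covol}\Lambda$ the volume of a fundamental cell.

**Definition 2.** *A design is a lattice $\Lambda\subset\mathbb R^d$ together with a probability distribution $\nu$ on $\ell^{-1}\Lambda/\Lambda$, for some integer $\ell\ge1$, such that*

$$\hat\nu(\xi):=\sum_x\nu(x)e^{2\pi i\xi\cdot x}=0\qquad\text{for all }\xi\in\Lambda^*\text{ with }0<|\xi|<1.$$

*Its cost is $H(\nu)-\log\operatorname{covol}\Lambda$. We let $h_d$ be the infimum of the costs of all designs.*

**Theorem 2.** *Write $L=\log(1/\varepsilon)$.*

1. *Let $P$ have full support, and let $r\in(0,1]$ be allowed to vary. As $L\to\infty$ and $L/(mr^2)\to0$,*
$$\Pi(m,\varepsilon,r)=\frac d2\log\frac{eL}{\pi}+h_d+o(1).$$
2. *There are $(\varepsilon,\mathcal F_1)$-RLDP mechanisms, depending only on $m$, $\varepsilon$ and the alphabets, such that for every $P$ with full support, as $L\to\infty$ and $L/m\to0$,*
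$$I(\mathbf X;Y)\ge mH(U|S)-\frac d2\log\frac{eL}{\pi}-h_d-o(1).$$

The proof is in Appendices A.3 and A.4. In this regime, a confidence set built from $n=o(m/L)$ public samples improves the optimal utility of the whole table by only $o(1)$.

The next result relates $h_d$ to sphere packing. We write $\hat f(x)=\int f(\xi)e^{2\pi i\xi\cdot x}d\xi$.

**Proposition 1.** *Let $\Lambda_0$ be a lattice with minimal distance at least $1$. Let $f$ be a real Schwartz function with $f(\xi)\le0$ for $|\xi|\ge1$, $\hat f\ge0$ and $\hat f(0)>0$. Then*

$$\log\frac{\hat f(0)}{f(0)}\le h_d\le\log\operatorname{covol}\Lambda_0.$$

*In particular, $h_d$ is finite, $h_8=-4\log2$ and $h_{24}=-24\log2$. Given the certificate of [20], also $h_2=\log(\sqrt3/2)$.*

**Proof.** For the upper bound, take $\Lambda=\Lambda_0^*$ and let $\nu$ be a point mass. For any design, Poisson summation gives

$$f(0)\ge\sum_{\xi\in\Lambda^*}f(\xi)|\hat\nu(\xi)|^2=\operatorname{covol}\Lambda\sum_{x,x'}\nu(x)\nu(x')\sum_{\lambda\in\Lambda}\hat f(x-x'+\lambda)\ge\operatorname{covol}\Lambda\cdot\hat f(0)\sum_x\nu(x)^2.$$

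Since $\sum_x\nu(x)^2\ge e^{-H(\nu)}$, the lower bound follows. The self-convolution of a small even bump function is an admissible $f$, so $h_d$ is finite.

Scaled to minimal distance $1$, the $E_8$, Leech and hexagonal lattices have covolumes $2^{-4}$, $2^{-24}$ and $\sqrt3/2$. Admissible functions with these values of $\hat f(0)/f(0)$ are constructed in [18], in [19] and in the computer-assisted preprint [20], respectively. □

**Example 2.** In the first census experiment of [1], $S$ is sex and $U$ is race, so $a_1=2$, $a_2=5$ and $d=8$. In the regime of Theorem 2, the price is

$$4\log\frac{eL}{2\pi}+o(1),$$

and it is attained by reducing the counts modulo a linear image of $E_8$. At $\varepsilon=10^{-6}$ the main term is about $7.2$ nats; we do not give a numerical bound on the error term. For binary $S$ and $U$, the price is $\log(\sqrt3\,eL/(2\pi))+o(1)$, given [20].

### 5.2. The Mechanism

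The lattice has to be adapted to the covariance of $T$, which is unknown. The mechanism estimates it from part of the table and does not publish the estimate.

Identify a kernel with the vector of its $d$ entries with $u\ne u_0$. Let $\Sigma_{\mathbf s}(R)$ be the covariance matrix of $T$ under $\mathbb P_R(\cdot\mid\mathbf s)$. Fix $\eta\in(0,1/8)$ and a design $(\Lambda,\nu)$ of cost at most $h_d+\eta$. Choose $\kappa\in(0,\eta/(4a_2))$ so small that, for all $\mathbf s$,

$$(1-\eta)\Sigma_{\mathbf s}(J)\preceq\Sigma_{\mathbf s}(R)\preceq(1+\eta)\Sigma_{\mathbf s}(J) \tag{5}$$

whenever all $a_1a_2$ entries of $J$ are at least $\eta$ and $\|R-J\|_\infty\le2\kappa$. Put $\Omega^2=2L/(1-4\eta)$.

**Definition 3 (Lattice response).** *For $m/L$ sufficiently large, compute $Z=(D,Z_0)$ as follows.*

1. *Draw $D$ uniformly from $[0,\kappa)^d$. If some $n_s<\eta m$, draw $Z_0$ uniformly from $[0,1)$ and stop.*
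2. *Call the first $\lfloor\eta n_s\rfloor$ records of each group the pilot. Round its empirical kernel to the nearest point $J$ of $D+\kappa\mathbb Z^d$. If any of the $a_1a_2$ entries of $J$ is below $\eta$, draw $Z_0$ uniformly from $[0,1)$ and stop.*
3. *Let $A_0=(2\pi/\Omega)\,\Sigma_{\mathbf s}(J)^{1/2}$. Round the images under $A_0$ of a fixed basis of $\ell^{-1}\Lambda$ to integer vectors. This defines a matrix $A$ with $A\ell^{-1}\Lambda\subset\mathbb Z^d$.*
4. *Split $[0,1)$ into equal intervals indexed by the finite group $\Gamma=\mathbb Z^d/A\Lambda$. Draw $\Xi\sim\nu$, and draw $Z_0$ uniformly from the interval of the class of $T+A\Xi$.*

*Lattice response is the mechanism obtained from $Z$ by Lemma 1.*

## 6. Protecting Individual Records

Applying a single-record RLDP mechanism to every row gives per-record RLDP. We now compare this with joint processing under the same guarantee. Let $\mathrm{OPT}_\varepsilon$ be the maximum of $I(S;Y)$ over $\varepsilon$-LDP channels on $\mathcal S$, which is attained [3]. Put $I_0=H(U|S)+\mathrm{OPT}_\varepsilon$.

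**Theorem 3.** *Let $P$ have full support and let $\varepsilon>0$.*

1. *The optimal utility under per-record $(\varepsilon,\{P\})$-RLDP is $mI_0$.*
2. *For each $r>0$ there is a $\delta=\delta(P,\varepsilon,r)>0$ such that every per-record $(\varepsilon,\mathcal F_r)$-RLDP mechanism that randomizes the records independently has utility at most $m(I_0-\delta)$.*
3. *There is a $C$ depending only on $P$ such that, whenever $\varepsilon\ge C/m$, some per-record $(\varepsilon,\mathcal F_1)$-RLDP mechanism has utility at least $mI_0-C(1+\varepsilon)$.*

The proof is in Appendix A.6. The mechanism in part 3 releases scaled group frequencies modulo $1$. Their means do not depend on the group sizes, so this uses only $O(1/m)$ of each record's privacy budget.

## 7. Conclusions and Future Work

For tables on fixed alphabets with a full-support distribution, we determined the price of robustness up to a constant for all $\varepsilon\le1$, and up to $o(1)$ when $1\ll L\ll mr^2$. In the latter regime, a mechanism that needs no public data is asymptotically optimal. Under the per-record guarantee, joint processing reduces a linear loss to a bounded one.

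We do not know $h_d$ in dimensions other than those of Proposition 1. Our constants are not uniform in the alphabets, so growing alphabets need a separate analysis. It would also be useful to know how much of the gain survives when the records belong to different users who can communicate only a little.

## Appendix A. Proofs

### Appendix A.1. Standard Estimates

Call $\mathbf s$ *balanced* if $n_s\ge mP_s/2$ for all $s$. The column $\mathbf S$ is unbalanced with probability at most $Ce^{-cm}$.

An integer random vector with covariance $\Sigma$ has entropy at most $\frac12\log\det(2\pi e(\Sigma+I/12))$, as one sees by adding uniform noise. Hence

$$H(T|\mathbf s)\le\tfrac12\log\det\big(2\pi e(\Sigma_{\mathbf s}(P)+I/12)\big)\le\tfrac d2\log m+C. \tag{A1}$$

Let $T_1$ be the contribution to $T$ of one record with secret $s$, and let $\omega_s$ be the corresponding block of $\omega\in[-\pi,\pi]^d$. If the entries of $R$ are bounded below, then

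$$|\mathbb E_Re^{i\omega\cdot T_1}|\le1-c|\omega_s|^2, \tag{A2}$$

with $c$ depending on that bound. Indeed, $1-|\mathbb E_Re^{i\omega\cdot T_1}|^2\ge\sum_{u\ne u_0}R_{u|s}R_{u_0|s}(1-\cos\omega_{s,u})$.

Fix a balanced $\mathbf s$. The eigenvalues of $\Sigma=\Sigma_{\mathbf s}(P)$ lie in $[cm,m]$. Under $\mathbb P_P(\cdot\mid\mathbf s)$, put $W=\Sigma^{-1/2}(T-\mathbb ET)$ and $\Psi(\zeta)=\log\mathbb Ee^{\zeta\cdot W}$. A Taylor expansion for each record shows that $\Psi$ is analytic for complex $|\zeta|\le c\sqrt m$, where

$$|\Psi(\zeta)-\tfrac12\zeta\cdot\zeta|\le C|\zeta|^3/\sqrt m\le\tfrac14|\zeta|^2. \tag{A3}$$

Define $\Phi_\tau(w)=\sum_{\sigma\in\{\pm1\}^d}e^{\tau\sigma\cdot w}$. For $0\le\tau\le c\sqrt m$ we then have

$$e^{\tau|w|}\le\Phi_\tau(w),\qquad\mathbb E\,\Phi_\tau(W)\le2^de^{d\tau^2}. \tag{A4}$$

For real $\zeta$, let $R^\zeta_{u|s}\propto P_{u|s}e^{\theta_{s,u}}$, where $\theta=\Sigma^{-1/2}\zeta$ and $\theta_{s,u_0}=0$. Given $\mathbf s$, the likelihood ratio of $R^\zeta$ to $P$ is $e^{\zeta\cdot W-\Psi(\zeta)}$. We have $R^\zeta\in\mathcal F_r$ when $|\zeta|\le cr\sqrt m$. Conversely, if $r\le c$, every kernel in $\mathcal F_r$ equals some $R^\zeta$ with $|\zeta|\le Cr\sqrt m$.

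Let $\mu$ be the law of $W$ given $\mathbf s$ and an output $y$ of positive probability. Put

$$G(\zeta)=\int e^{\zeta\cdot w-\Psi(\zeta)}\mu(dw).$$

For real $\zeta$, Bayes' rule gives $G(\zeta)=\mathbb P_{R^\zeta}(y|\mathbf s)/\mathbb P_P(y|\mathbf s)$. By Lemma 2, an $(\varepsilon,\mathcal F_r)$-RLDP mechanism with $\varepsilon\le1$ therefore satisfies

$$|G(\zeta)-1|\le20\varepsilon\qquad\text{for real }|\zeta|\le cr\sqrt m. \tag{A5}$$

The characteristic function of $\mu$ is $\varphi_\mu(\xi)=G(i\xi)e^{\Psi(i\xi)}$. We use Esseen's inequality

$$\max_w\mu(\{w\})\le(\sqrt d/\Omega)^d\int_{|\xi|\le\Omega}|\varphi_\mu(\xi)|\,d\xi\qquad(\Omega>0). \tag{A6}$$

It follows by integrating $e^{-i\xi\cdot w}\varphi_\mu(\xi)$ against $\prod_j(1-\sqrt d\,|\xi_j|/\Omega)_+$, whose Fourier transform is nonnegative.

Finally, for $\varepsilon\le1$, a mechanism is $(\varepsilon,\mathcal F)$-RLDP if its output density with respect to a fixed law lies in $[1-\varepsilon/3,1+\varepsilon/3]$ for all $\mathbf s$ and all $R\in\mathcal F$.

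### Appendix A.2. Proof of the Lower Bound in Theorem 1

Let $\tau^2=c_1K$, with $c_1\le1$ a small constant. We may assume that $\tau\ge1$, since otherwise the claim follows from $\Pi\ge0$. Fix a private mechanism and a balanced $\mathbf s$.

By (A4) and Markov's inequality, with probability at least $1-e^{-\tau^2}$ the posterior satisfies $\int e^{\tau|w|}d\mu\le2^de^{(d+1)\tau^2}$. Fix such an output and a real unit vector $v$, and let $g(z)=G(zv)-1$. By (A3), $|g|\le e^{C\tau^2}$ on the disc $|z|\le\tau$. By (A5), $|g|\le20\varepsilon$ on $[-\rho,\rho]$, where $\rho=\min\{cr\sqrt m,\tau/4\}$.

Suppose that $\varepsilon>0$. Apply Hadamard's three-circles theorem to $x\mapsto g(\rho(x+1/x)/2)$ on the annulus $1\le|x|\le\tau/\rho$. A point $it$ with $0\le t\le\tau/8$ has a preimage of modulus $(t+\sqrt{t^2+\rho^2})/\rho\le\tau/(2\rho)$. Therefore

$$|g(it)|\le20\exp\left(C\tau^2-\frac{L\log2}{\log(\tau/\rho)}\right).$$

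Since $\tau^2\le L$, we have $\log(\tau/\rho)\le C\log(e+L/(mr^2))$. The exponent is thus at most $Cc_1K-cK$, which is negative for small $c_1$. If $\varepsilon=0$, then $g$ vanishes identically.

In both cases, (A3) gives $|\varphi_\mu(\xi)|\le21e^{-|\xi|^2/4}$ for $|\xi|\le\tau/8$. By (A6), every atom of $\mu$ has mass at most $C\tau^{-d}$, so $H(\mu)\ge d\log\tau-C$. Averaging, and using $\tau^2\le m$, we obtain

$$H(T|\mathbf S,Y)\ge(1-e^{-\tau^2}-Ce^{-cm})\,d\log\tau-C\ge\tfrac d2\log(1+K)-C.$$

The claim follows from (3). □

### Appendix A.3. Proof of the Lower Bound in Theorem 2

We first show that an approximate design cannot be much cheaper than an exact one.

**Lemma A1.** *There is a function $\Delta$, with $\Delta(\beta)\to0$ as $\beta\to0$, for which the following holds. If $b\ge1$ and $\nu$ is a finitely supported distribution on $\mathbb R^d/b\mathbb Z^d$ with*

$$\sum_{\xi\in b^{-1}\mathbb Z^d,\ 0<|\xi|<1}|\hat\nu(\xi)|<\beta,$$

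*then $H(\nu)-d\log b\ge h_d-\Delta(\beta)$.*

**Proof.** Moving the atoms slightly, we may assume that they lie in $b\mathbb Q^d$. Let $t(x)=\sum_{0<|\xi|<1}\hat\nu(\xi)e^{-2\pi i\xi\cdot x}$. This function is real, and $|t|<\beta$.

Put $N=\lceil2b\rceil\le3b$. Let $\nu'$ have density $1-t/\beta$ with respect to the uniform distribution on $(b/N)\mathbb Z^d/b\mathbb Z^d$. The nonzero frequencies of this grid have norm at least $2$. Hence $\nu'$ is a probability distribution with $\hat\nu'(\xi)=-\hat\nu(\xi)/\beta$ for $0<|\xi|<1$.

It follows that $(\nu+\beta\nu')/(1+\beta)$ is a design. Bounding the entropy of this mixture gives

$$(1+\beta)h_d\le H(\nu)-d\log b+\beta d\log3+(1+\beta)H_2\big(\beta/(1+\beta)\big),$$

where $H_2$ is the binary entropy. Since $h_d$ is finite, the lemma follows. □

**Lemma A2.** *Let finitely supported distributions $\mu_j$ on $\mathbb R^d$ converge weakly to the standard Gaussian, and let $\Omega_j\to\infty$. Suppose that, for some constant $C$, we have $|\varphi_{\mu_j}(\xi)|\le C(1+|\xi|)^{-d-1}$ whenever $|\xi|\le\Omega_j$. Then*

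$$H(\mu_j)\ge\frac d2\log\frac{e\Omega_j^2}{2\pi}+h_d-o(1).$$

**Proof.** Write $\gamma$ for the standard Gaussian density and $h$ for differential entropy. Let $\chi$ be the convolution of the indicator of the unit cube with a smooth compactly supported probability density. Then $0\le\chi\le1$, and $\hat\chi$ vanishes on $\mathbb Z^d\setminus\{0\}$. We can make $h(\chi)$ arbitrarily close to $0$ by concentrating the smooth density.

Fix $\eta,\lambda\in(0,1)$. Let $W\sim\mu_j$ and $\tilde W=W+\eta\Xi$, where $\Xi$ is independent of $W$ and has density $\chi$. Let $g_j$ be the density of $\tilde W$. Put $b_j=\eta\lambda\Omega_j/(2\pi)$ and

$$F_j(x)=H(W|\tilde W=x)-d\log b_j-\log g_j(x).$$

The identity $H(W)=h(\tilde W)-h(\eta\Xi)+H(W|\tilde W)$ becomes

$$H(\mu_j)=\int g_jF_j+d\log\frac{\lambda\Omega_j}{2\pi}-h(\chi). \tag{A7}$$

By (A6), the atoms of $\mu_j$ have mass at most $C\Omega_j^{-d}$. Those of $W$ given $\tilde W=x$ therefore have mass at most $C(\eta\Omega_j)^{-d}/g_j(x)$. Thus $F_j\ge-C$, with $C$ independent of $j$, $x$ and $\eta$.

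Fix $x$. The Fourier coefficients of the law of $W\bmod\eta\mathbb Z^d$ given $\tilde W=x$ are

$$\frac{\int e^{i\xi\cdot w}\chi((x-w)/\eta)\,\mu_j(dw)}{\int\chi((x-w)/\eta)\,\mu_j(dw)},\qquad\xi=2\pi k/\eta,\quad k\in\mathbb Z^d.$$

The denominator has a positive limit. The numerator is the convolution of $\varphi_{\mu_j}$ with a fixed Schwartz function. For $|\xi|\le\lambda\Omega_j$, split the convolution according to whether the argument of the Schwartz function has norm at most $(1-\lambda)|\xi|$. On that part, the argument of $\varphi_{\mu_j}$ has norm between $\lambda|\xi|$ and $\Omega_j$, so the hypothesis applies. On the rest, use $|\varphi_{\mu_j}|\le1$. This bounds the numerator by a constant times $(1+|\xi|)^{-d-1}$, uniformly in $j$.

By dominated convergence, the sum of the absolute values of the coefficients over $0<|\xi|<\lambda\Omega_j$ tends to

$$\beta(x,\eta)=\sum_{k\ne0}\frac{\big|\int e^{-2\pi ik\cdot v}\chi(v)\gamma(x-\eta v)\,dv\big|}{\int\chi(v)\gamma(x-\eta v)\,dv}.$$

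As $\eta\to0$, each term tends to $|\hat\chi(k)|=0$, and integration by parts gives a summable majorant. Hence $\beta(x,\eta)\to0$.

Reduction modulo a lattice does not increase entropy. Rescaling by $\lambda\Omega_j/(2\pi)$ and applying Lemma A1 therefore gives

$$\liminf_{\eta\to0}\liminf_{j\to\infty}F_j(x)\ge h_d-\log\gamma(x),$$

where we used $\lim_\eta\lim_jg_j(x)=\gamma(x)$. Apply Fatou's lemma twice to $g_j(F_j+C)$. This yields

$$\liminf_{\eta\to0}\liminf_{j\to\infty}\int g_jF_j\ge h_d+\tfrac d2\log(2\pi e).$$

Substitute this into (A7), and let $\lambda\to1$ and $h(\chi)\to0$. □

**Proof of the lower bound.** Consider a sequence of private mechanisms with $L\to\infty$ and $L=o(mr^2)$. For each, choose a balanced $\mathbf s$ and an output that minimize the posterior entropy $H(\mu)$. Fix $\lambda\in(0,1)$ and put $M=2/(1-\lambda)$. For a real unit vector $v$, consider the subharmonic function

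$$u(z)=L^{-1}\log\big|G(\sqrt{2L}\,zv)-1\big|,\qquad z=x+it,\quad|x|\le M,\quad0\le t\le1.$$

All error terms below are uniform in $v$ and $z$.

By (A5), $u\le-1+o(1)$ on the bottom edge. Bounding the integral that defines $G$ in absolute value, and using (A3), gives

$$|G(\sqrt{2L}\,zv)|\le G(\sqrt{2L}\,xv)\,e^{Lt^2+o(L)}.$$

Thus $u\le1+o(1)$ on the whole rectangle. The harmonic function $-1+2t+2(1+x^2-t^2)/M^2$ is at least $-1$ on the bottom edge and at least $1$ on the other three edges. By the maximum principle,

$$u(it)\le-1+2t+2/M^2+o(1).$$

For $\xi=t\sqrt{2L}\,v$ we have $|e^{\Psi(i\xi)}|=e^{-Lt^2+o(L)}$. Hence, for $t\le\lambda$,

$$|\varphi_\mu(\xi)-e^{\Psi(i\xi)}|\le e^{-L((1-t)^2-2/M^2-o(1))}\le e^{-L((1-\lambda)^2/2-o(1))}.$$

By (A3), $e^{\Psi(i\xi)}$ is bounded by $e^{-|\xi|^2/4}$ on this range and converges pointwise to $e^{-|\xi|^2/2}$. So $\mu$ converges weakly to the standard Gaussian, and Lemma A2 applies with $\Omega=\lambda\sqrt{2L}$. Letting $\lambda\to1$ gives

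$$H(\mu)\ge\tfrac d2\log(eL/\pi)+h_d-o(1).$$

Unbalanced columns reduce the resulting bound on $H(T|\mathbf S,Y)$ by $O(e^{-cm}\log m)$. Now apply (3). □

### Appendix A.4. Analysis of Lattice Response

We prove part 2 of Theorem 2, which also gives the upper bound in part 1. Fix $\eta$ and the design, and let $L\to\infty$ and $m/L\to\infty$. In this subsection, constants and error terms may depend on $\eta$, the design and the alphabets, but not on $\mathbf s$, $R$ or $P$.

The singular values of $A_0$ have order $\sqrt{m/L}$, while $\|A-A_0\|\le C$. Hence $A$ is invertible, $|A^{\mathsf T}\omega|=(1+o(1))|A_0\omega|$ uniformly in $\omega$, and

$$\log|\Gamma|=\log\operatorname{covol}\Lambda+d\log(2\pi/\Omega)+\tfrac12\log\det\Sigma_{\mathbf s}(J)+o(1). \tag{A8}$$

In particular, $|\Gamma|\le Cm^{d/2}$.

*Privacy.* Fix any kernel $R$, a value of $D$, and a column $\mathbf s$ with all $n_s\ge\eta m$; for other columns $Z_0$ is uniform. Call $J$ *accurate* if $\|J-R\|_\infty\le2\kappa$. By Hoeffding's inequality, this fails with probability at most $Ce^{-cm}$. Inaccurate pilots therefore change the density of $Z_0$ by at most $Cm^{d/2}e^{-cm}=o(\varepsilon)$.

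Condition on a pilot with accurate $J$ for which step 3 is reached. Then all entries of $R$ are at least $\eta/2$. Let $T'$ count the records outside the pilot. By Fourier inversion on $\Gamma$, the conditional density of $Z_0$ differs from $1$ by at most

$$\sum_{\omega\in(A\Lambda)^*\cap[-1/2,1/2)^d,\ \omega\ne0}|\hat\nu(A^{\mathsf T}\omega)|\,\big|\mathbb E_Re^{2\pi i\omega\cdot T'}\big|. \tag{A9}$$

Here $\xi=A^{\mathsf T}\omega$ is a nonzero element of $\Lambda^*$, so only terms with $|\xi|\ge1$ survive.

By (5), the covariance of $T'$ is at least $(1-\eta)^2\Sigma_{\mathbf s}(J)$. For $|\omega|$ below a small constant, a Taylor expansion gives

$$\big|\mathbb E_Re^{2\pi i\omega\cdot T'}\big|\le e^{-(1-2\eta)2\pi^2\omega^{\mathsf T}\Sigma_{\mathbf s}(J)\omega}=e^{-(1-2\eta)\Omega^2|A_0\omega|^2/2}\le e^{-(1+\eta)L|\xi|^2}.$$

These terms sum to $O(e^{-(1+\eta)L})=o(\varepsilon)$. By (A2), the remaining terms sum to at most $|\Gamma|e^{-cm}=o(\varepsilon)$. The density of $Z_0$ given $D$ is thus $1+o(\varepsilon)$, uniformly, and the mechanism is eventually $(\varepsilon,\mathcal F_1)$-RLDP.

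*Utility.* Suppose that all $P_{s,u}\ge2\eta$, and fix a balanced $\mathbf s$. Under $P$, every accurate $J$ leads to step 3. Given $D$ and such a $J$, the class of $T+A\Xi$ has entropy $\log|\Gamma|-o(1)$, by the bound on (A9). Given $T$ as well, it has entropy $H(\nu)$. Using (5) and (A8), we obtain

$$I(T;Z_0|\mathbf s,D,J)\ge\tfrac12\log\det\Sigma_{\mathbf s}(P)-\tfrac d2\log(1+\eta)+d\log(2\pi/\Omega)-h_d-\eta-o(1).$$

The grid is shifted uniformly, so $J$ differs from the rounding of $P$ with probability $O(m^{-1/2})$. Given $D$, it takes boundedly many values. Hence $H(J|\mathbf s,D)=o(1)$, and

$$I(T;Z|\mathbf s)\ge I(T;Z_0|\mathbf s,D,J)-o(1).$$

Subtract this from (A1) and average over $\mathbf s$, noting that unbalanced columns contribute $o(1)$. The result is

$$H(T|\mathbf S,Z)\le\frac d2\log\frac{eL}{\pi}+h_d+\frac d2\log\frac{1+\eta}{1-4\eta}+\eta+o(1).$$

Now let $\eta\to0$ sufficiently slowly as a function of $\min\{L,m/L\}$, and use a constant $Z$ while this minimum is too small. By the uniformity of the estimates, this choice does not depend on $P$. Lemma 1 and (4) complete the proof. □

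### Appendix A.5. Proof of the Upper Bound in Theorem 1

By (3), we need a private $Z$ with $H(T|\mathbf S,Z)\le\frac d2\log(1+K)+C$. Let $c_0$ be a small constant, to be chosen last. If $1+K\ge c_0m$, a constant $Z$ suffices by (A1). So assume that $1+K<c_0m$, and put $x=L/(mr^2)$.

Suppose first that $x\le1$, so that $K\ge L/2$. By Appendix A.4, there is a constant $M_0$ such that lattice response with parameter $e^{-L'}$ gives $H(T|\mathbf S,Z)\le\frac d2\log L'+C$ whenever $L'\ge M_0$ and $m\ge M_0L'$. Use it with $L'=\max\{L,M_0\}$. If $m<M_0L'$, use a constant $Z$.

Suppose now that $x>1$. Then $K\ge mr^2/2$, so $r^2\le2c_0$ is small. Put

$$k=\lceil C_1(1+K)\rceil,\qquad q=\lfloor c_1\sqrt{m/k}\rfloor,$$

where $c_1$ is small and $C_1$ is large. Choosing $c_0$ small makes $k/m$ small and $q\ge1$. For unbalanced $\mathbf s$, let $Z$ be uniform on $[0,1)$. Fix a balanced $\mathbf s$. Expectations and norms refer to $\mathbb P_P(\cdot\mid\mathbf s)$.

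*Step 1: matching moments.* For $z\in(\mathbb Z/q\mathbb Z)^d$, let $f_z=q^d\,\mathbf 1\{T\equiv z\}$. Let $\mathcal N$ be the self-adjoint averaging operator that resamples each $U_i$ independently with probability $1/2$. Expand $f_z$ in characters. Applying $\mathcal N$ to $e^{i\omega\cdot T}$ gives a product with one factor per record, of modulus at most $(1+|\mathbb Ee^{i\omega\cdot T_1}|)/2$. By (A2),

$$\|\mathcal Nf_z-1\|_\infty\le\sum_{j\in\mathbb Z^d\setminus\{0\}}e^{-cm|j|^2/q^2}\le Ce^{-ck/c_1^2}.$$

A polynomial $g$ of degree at most $k$ in $T$ is a sum of functions of at most $k$ records. We use two standard facts about such functions on finite product spaces [21, Chapters 8 and 10]. First, $g=\mathcal Ng'$ for some $g'$ with $\|g'\|_2\le2^k\|g\|_2$. Second, $\|g\|_2\le C^k\|g\|_1$, where $C$ depends only on the smallest probability in a factor. For small $c_1$, they give

$$|\mathbb E[(f_z-1)g]|=|\mathbb E[(\mathcal Nf_z-1)g']|\le\|g\|_1/(2k).$$

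By the Hahn–Banach theorem, there is a function $b_z(T)$ with $\|b_z\|_\infty\le1/(2k)$ and $\mathbb E[b_zg]=\mathbb E[(f_z-1)g]$ for all such $g$. The average of $b_z$ over $z$ is orthogonal to these polynomials, since the average of $f_z$ is $1$. Subtracting it, we may assume that $\sum_zb_z=0$ and $\|b_z\|_\infty\le1/k$.

Toss an independent coin with success probability $k/(k+1)$. On success, let $Z_0=T\bmod q$. On failure, let $Z_0=z$ with probability $q^{-d}(1-kb_z(T))$. Then $Z_0$ is uniform, and the posterior $\mu_z$ of $W$ has density

$$\frac{k(f_z-b_z)+1}{k+1}\le f_z+1$$

with respect to the prior. It has the same moments as the prior up to degree $k$.

Let $\Phi=\Phi_{\sqrt k}$. For $\zeta\in\sqrt k\{\pm1\}^d$, the entries of $R^\zeta$ are bounded below, so the character expansion and (A2) give $\mathbb E_{R^\zeta}f_z\le2$. Hence $\int\Phi\,d\mu_z\le3\,\mathbb E\Phi(W)$.

*Step 2: reducing supports.* By Carathéodory's theorem, $\mu_z$ is a finite mixture of distributions with at most $(k+1)^d+1$ atoms, each having the same moments up to degree $k$ and the same integral of $\Phi$ as $\mu_z$. Let $Z_1$ consist of $Z_0$ and the index of the mixture component, drawn from its conditional law given $(T,Z_0)$. Let $Z$ be the randomized quantile of $Z_1$ under $\mathbb P_P(\cdot\mid\mathbf s)$.

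Conditioning on the coin gives

$$H(T|\mathbf s,Z)\le\log2+H(T\mid\mathbf s,T\bmod q)+\frac{\log((k+1)^d+1)}{k+1}\le\frac d2\log k+C.$$

Here we bounded the middle term by the entropy of $\lfloor T/q\rfloor$, whose coordinates have variance $O(k)$.

*Step 3: privacy.* Each $R\in\mathcal F_r$ equals some $R^\zeta$ with $|\zeta|\le\rho=Cr\sqrt m$, and $\rho\le\sqrt k$ for large $C_1$. Under $R$, the density of $Z$ is $G(\zeta)$, computed for the posterior given $Z_1$. The Taylor remainder of $e^{\zeta\cdot w}$ after degree $k$ is at most $(\rho/\sqrt k)^k\Phi(w)$. The moments match, and $e^{\Psi(\zeta)}\ge1$, so (A4) gives

$$|G(\zeta)-1|\le4(\rho/\sqrt k)^k\,\mathbb E\Phi(W)\le(Cmr^2/k)^{k/2}.$$

For large $C_1$ we have $k/(Cmr^2)\ge(C_1/C)\,x/\log(e+x)\ge\sqrt{e+x}$. The last bound is therefore at most

$$(e+x)^{-k/4}\le e^{-C_1(1+L)/4}\le\varepsilon/3.$$

So $Z$ is private. Unbalanced columns add $O(1)$ to $H(T|\mathbf S,Z)$. □

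### Appendix A.6. Proof of Theorem 3

*Part 1.* The secrets are independent, so

$$I(\mathbf S;Y)\le\sum_iI(S_i;Y\mid(S_j)_{j\ne i})\le m\,\mathrm{OPT}_\varepsilon.$$

With (4), this gives the upper bound. It is attained by releasing, for each record, the output of an optimal LDP channel on $S_i$ and the randomized quantile of $U_i$ given $S_i$.

*Part 2.* Utility is additive, and each component mechanism is $(\varepsilon,\mathcal F_r)$-RLDP. It thus suffices to show that $I^*(1,\varepsilon,\mathcal F_r)<I_0$. This supremum is attained: the admissible posteriors form a compact set, and by Carathéodory's theorem boundedly many outputs suffice.

Suppose that a mechanism attains $I_0$. Then $H(U|S,Y)=0$, and the induced channel $Q=P_{Y|S}$ attains $\mathrm{OPT}_\varepsilon>0$. Some constraint must be tight, say $Q(y|s)=e^\varepsilon Q(y|s')>0$. Otherwise $(1+\lambda)Q-\lambda P_Y$ would be $\varepsilon$-LDP for small $\lambda>0$, and by convexity it would have mutual information at least $(1+\lambda)\mathrm{OPT}_\varepsilon$.

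Exactly one $u$ can produce $y$ together with $s$. Increasing $R_{u|s}$ slightly, while keeping row $s'$ fixed, violates privacy. This is a contradiction.

*Part 3.* For bounded $m$, apply the optimal LDP channel to each secret and use Lemma 1 with a constant $Z$. For large $m$, we first construct a per-record $(C_0/m,\mathcal F_1)$-RLDP output $Z\in(\mathbb R/\mathbb Z)^d$ with $H(T|\mathbf S,Z)\le C$.

Let $p=\min_{s,u}P_{s,u}$ and $m'=\lfloor pm/8\rfloor$. Let $w(\mathbf s)$ be $0$ when $\min_sn_s\le pm/3$, be $1$ when $\min_sn_s\ge pm/2$, and interpolate linearly in between. With probability $w(\mathbf s)$, test whether every $u$ occurs at least $pm'/2$ times among the first $m'$ records of every group. If the test is run and passed, output

$$Z=b\,(T_{s,u}/n_s)_{s,u}+\Xi\pmod 1.$$

Otherwise output a uniform point. Here $b=C_2\sqrt m$ and $M=\lfloor c_2\sqrt m\rfloor$, and $\Xi$ has independent coordinates with the Fejér density of order $M$. We choose $C_2$ large and then $c_2$ small.

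The Fourier coefficients of $\Xi$ vanish unless $\|k\|_\infty<M$. The Fejér density is at most $CM(1+M|t|)^{-2}$ on $[-1/2,1/2]$. Comparison with the subprobability density $\frac M2(1+M|t|)^{-2}$ gives $h(\Xi)\le-d\log M+C$.

If $R$ has an entry below $p/4$, the test is passed with probability at most $e^{-cm}$. The density of $Z$ is then $1+O(M^de^{-cm})$ for every $\mathbf s$, which suffices.

For any other $R$, the $k$-th Fourier coefficient of $Z$, for $k\ne0$, is that of $\Xi$ times $w(\mathbf s)a_k$, where

$$a_k=e^{2\pi ibk\cdot R}\;\mathbb E_R\big[\mathbf 1_{\rm pass}\,e^{i\omega\cdot(T''-m'R)}\big]\prod_se^{(n_s-m')\psi_s(\omega_s)},\qquad\omega_s=\frac{2\pi bk_s}{n_s}.$$

In this formula, $T''$ counts the tested records, whose law does not depend on the $n_s$. The function $\psi_s$ is the logarithm of the characteristic function of one centered record of group $s$.

Treat the $n_s$ as real variables in $[pm/4,m]$. For $\|k\|_\infty<M$ the vector $\omega$ is small, so

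$$\operatorname{Re}\psi_s(\omega_s)\le-c|\omega_s|^2,\qquad|\psi_s(\omega_s)|+|\omega_s\cdot\nabla\psi_s(\omega_s)|\le C|\omega_s|^2.$$

Also $\mathbb E_R|T''-m'R|\le C\sqrt m$ and $\partial\omega_s/\partial n_s=-\omega_s/n_s$. Hence $|a_k|\le e^{-cC_2^2|k|^2}$, and

$$\left|\frac{\partial a_k}{\partial n_s}\right|\le\frac Cm\big(\sqrt m\,|\omega|+m|\omega|^2\big)e^{-cm|\omega|^2}\le\frac Cm\,e^{-cC_2^2|k|^2}.$$

For large $C_2$, summing over $k$ shows that the density of $Z$ lies in $[1/2,3/2]$. Changing one secret alters $w$ by $O(1/m)$, and hence alters the density by $O(1/m)$. This proves per-record $(C_0/m,\mathcal F_1)$-RLDP.

Under $P$ and for balanced $\mathbf s$, the test is run and passed with probability at least $1-Ce^{-cm}$. Given this event, the density of $Z$ is at most $2$, so the conditional mutual information between $T$ and $Z$ is at least $-\log2-h(\Xi)\ge\frac d2\log m-C$. Removing the conditioning on the outcome of the test costs $O(1)$. With (A1), we obtain $H(T|\mathbf S,Z)\le C$.

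Finally, let $Q$ be an optimal $\varepsilon$-LDP channel on $\mathcal S$, with output law $\bar Q$. Put $\lambda=C_0/(m(1-e^{-\varepsilon}))$, which is at most $1$ when $m\ge2C_0$ and $\varepsilon\ge2C_0/m$. Since $\bar Q(y)\ge\min_sQ(y|s)$, the likelihood ratios of $(1-\lambda)Q+\lambda\bar Q$ are at most

$$(1-\lambda)e^\varepsilon+\lambda\le e^{\varepsilon-C_0/m}.$$

The mutual information of this channel is convex in $\lambda$. Its derivative at $0$ is at least $-2\varepsilon$, because $|\log(Q/\bar Q)|\le\varepsilon$. It is therefore at least $\mathrm{OPT}_\varepsilon-2\varepsilon\lambda$.

Apply this channel to each secret, and also release the output that Lemma 1 builds from $Z$. The two parts are independent given $\mathbf S$, so together they satisfy per-record $(\varepsilon,\mathcal F_1)$-RLDP. By (4), the utility is at least

$$mI_0-\frac{2C_0\varepsilon}{1-e^{-\varepsilon}}-C\ge mI_0-C(1+\varepsilon).\qquad\square$$

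## References

1. Lopuhaä-Zwakenberg, M.; Goseling, J. Mechanisms for robust local differential privacy. *Entropy* **2024**, *26*, 233.
2. Kifer, D.; Machanavajjhala, A. Pufferfish: A framework for mathematical privacy definitions. *ACM Trans. Database Syst.* **2014**, *39*, 1–36.
3. Kairouz, P.; Oh, S.; Viswanath, P. Extremal mechanisms for local differential privacy. *J. Mach. Learn. Res.* **2016**, *17*, 492–542.
4. Lopuhaä-Zwakenberg, M.; Tong, H.; Škorić, B. Data sanitisation for the privacy funnel with differential privacy guarantees. *Int. J. Adv. Secur.* **2020**, *13*, 162–174.
5. Diaz, M.; Wang, H.; Calmon, F.P.; Sankar, L. On the robustness of information-theoretic privacy measures and mechanisms. *IEEE Trans. Inf. Theory* **2020**, *66*, 1949–1978.
6. Grosse, L.; Saeidian, S.; Oechtering, T.J.; Skoglund, M. Privacy mechanism design based on empirical distributions. *arXiv* **2025**, arXiv:2509.22428.
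7. Zamani, A.; Oechtering, T.J.; Skoglund, M. On the privacy-utility trade-off with and without direct access to the private data. *IEEE Trans. Inf. Theory* **2024**, *70*, 2177–2200.
8. Strack, P.; Yang, K.H. Privacy-preserving signals. *Econometrica* **2024**, *92*, 1907–1938.
9. Elias, P. The efficient construction of an unbiased random sequence. *Ann. Math. Stat.* **1972**, *43*, 865–870.
10. Seroussi, G.; Weinberger, M.J. Optimal algorithms for universal random number generation from finite memory sources. *IEEE Trans. Inf. Theory* **2015**, *61*, 1277–1297.
11. Micciancio, D.; Regev, O. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* **2007**, *37*, 267–302.
12. Ling, C.; Luzzi, L.; Bloch, M.R. Secret key generation from Gaussian sources using lattice hashing. *arXiv* **2013**, arXiv:1306.5299.
13. Torquato, S.; Zhang, G.; Stillinger, F.H. Ensemble theory for stealthy hyperuniform disordered ground states. *Phys. Rev. X* **2015**, *5*, 021020.
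14. Cohen, A.; Cohn, H.; Viazovska, M. The stealthiest particle configurations in 8 and 24 dimensions. *arXiv* **2026**, arXiv:2609.03121.
15. Cohn, H.; Elkies, N. New upper bounds on sphere packings I. *Ann. Math.* **2003**, *157*, 689–714.
16. van Erven, T.; Harremoës, P. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory* **2014**, *60*, 3797–3820.
17. Marton, K. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory* **1986**, *32*, 445–446.
18. Viazovska, M. The sphere packing problem in dimension 8. *Ann. Math.* **2017**, *185*, 991–1015.
19. Cohn, H.; Kumar, A.; Miller, S.D.; Radchenko, D.; Viazovska, M. The sphere packing problem in dimension 24. *Ann. Math.* **2017**, *185*, 1017–1033.
20. OpenAI. A sharp Fourier certificate for planar circle packing. Preprint, 2026. Available online: github.com/openai/math.
21. O'Donnell, R. *Analysis of Boolean Functions*; Cambridge University Press: Cambridge, UK, 2014.
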